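# A Short Proof of Bootstrap Validity for the Best Selected Subgroup

Claude

*Autonomous unpublished manuscript*

## Abstract

When the most promising of many subgroups is chosen from observational data, its estimated effect suffers from both selection bias and regularization bias. Guo, Wei, Wu and Wang (2021) correct both with a calibrated bootstrap of the debiased Lasso, and their main theorem says that the correction is asymptotically exact. We give a short, self-contained proof of that theorem under its original assumptions. A single Lindeberg expansion treats the estimator and its bootstrap version, and a translation argument gives the anti-concentration bound. We quote no high-dimensional central limit theorem, Gaussian comparison inequality or bootstrap consistency result, and we estimate no covariance matrix.

## 1 Introduction

### 1.1 Motivation and our contribution

Subgroup analysis often ends with a report on the subgroup that appears to benefit most from a treatment. The estimate for that subgroup tends to be too large, because the same data were used to select it. In an observational study one must also adjust for many confounders, and the regularization used for this adds a second bias.

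Guo, Wei, Wu and Wang (2021), henceforth GWWW, remove both biases with one resampling scheme. Their Theorem 1 allows heteroscedastic errors with four moments, non-Gaussian multipliers, ties among the best subgroups, and a number $p_1$ of subgroups as large as $\exp\{o(n^{1/7})\}$. Results of this generality usually rest on several theorems about high-dimensional maxima. We show that elementary calculations suffice, for three reasons.

First, the estimator and its bootstrap version are, up to negligible errors, instances of the same sum. One Taylor expansion compares both with the same Gaussian vector. The second-order terms of the expansion are orthogonal, so there is no need to estimate a covariance matrix or to compare two Gaussian laws.

Second, anti-concentration follows by counting disjoint sets. Moving a point in the direction of its maximizing coordinate leaves the maximizer unchanged. A thin level set of the maximum therefore has many disjoint translated copies of comparable probability.

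Third, we keep the inferior subgroups in the maximum as deterministic shifts. They are discarded only once, at the end, from a Gaussian vector. This also shows that the lower confidence bound remains valid, though possibly conservative, without the separation condition of GWWW.

### 1.2 Related literature

The calibration originates with Guo and He (2021). The debiased Lasso and its linear expansion are due to Zhang and Zhang (2014) and van de Geer et al. (2014). GWWW take their wild bootstrap and its regularity conditions from Dezeure et al. (2017), who build on Chernozhukov et al. (2013). Much sharper Gaussian approximations are now known (Aronow and Lopatto, 2026; Chernozhukov et al., 2026), but we do not need their precision.

Our tools also have a history. Lindeberg's method with a smoothed maximum follows Chatterjee (2006) and Chernozhukov et al. (2013). The closest earlier work is Deng and Zhang (2020), who noticed and used the martingale structure of the Lindeberg expansion for the wild bootstrap (Section 3.5 of their arXiv version). The orthogonality in our Lemma 3 is the second-order case of their idea. Lemma 1 is a form of Nemirovski's inequality, proved by the usual smoothness argument; see Dümbgen et al. (2010).

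Lemma 2 is the inequality of Nazarov (2003). Our proof is a discrete version of the surface-area argument in Klivans et al. (2008) and Chernozhukov et al. (2017b), and it uses their division into near and far faces. Other recent proofs use noise sensitivity (Aronow and Lopatto, 2026) or integration by parts (arXiv:2612.24214). The monotonicity behind Corollary 2 is familiar from moment inequality models (Andrews and Soares, 2010).

## 2 Model setup and challenges

Consider the fixed-design model

$$Y=\mathbf Z\beta+\mathbf X\gamma+\varepsilon=\mathbf W\theta+\varepsilon,\qquad \mathbf W=(\mathbf Z,\mathbf X),\quad \theta=(\beta',\gamma')'.$$

Here $\beta\in\mathbb R^{p_1}$ holds the subgroup effects, and $\mathbf W$ is an $n\times p$ matrix with columns $W_1,\dots,W_p$, where $p\ge2$. The target is $\beta_{\max}=\max_j\beta_j$. Write

$$\Delta_j=\beta_{\max}-\beta_j,\qquad H=\{j:\Delta_j=0\},\qquad \Delta_*=\min_{j\notin H}\Delta_j,$$

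with $\Delta_*=\infty$ if all subgroups are tied. The design, the parameters and the dimensions may vary with $n$.

There are two difficulties. The maximum of the estimates need not have a limiting distribution. Moreover, its standardized fluctuations can be as small as $(\log p_1)^{-1/2}$, so every approximation error must be negligible on that scale.

*Notation.* Put $L=1+\log p_1$. Then $L\asymp\log(1+p_1)$ and $L\le3\log p$. The letter $C$ denotes constants that depend only on the bounds in the assumptions, and $x\circ y$ is the entrywise product. We write $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation given the data. The symbol $o_p$ refers to the joint law of the data and the multipliers. This agrees with the usual bootstrap convention, since $\mathbb P^*(A_n)\to0$ in probability if and only if $\mathbb P(A_n)\to0$.

## 3 Methodology

We recall the procedure of GWWW. Let $\hat\theta=(\hat\beta',\hat\gamma')'$ be the Lasso estimate, and let $\hat\varepsilon=Y-\mathbf W\hat\theta$.

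**Step 1.** For $j\le p_1$, let $\hat\zeta_j$ minimize $\|W_j-\mathbf W_{-j}\zeta\|_2^2/n+\lambda_j\|\zeta\|_1$, where $\lambda_j$ is nonrandom. Set

$$V_j=W_j-\mathbf W_{-j}\hat\zeta_j,\qquad \hat b_j=\hat\beta_j+\frac{V_j'(Y-\mathbf W\hat\theta)}{V_j'W_j}.\tag{1}$$

**Step 2.** Draw i.i.d. multipliers $u_i$, independent of the data, from a fixed law with mean zero, variance one and finite fourth moment. Compute $\hat\theta^*$ and $\hat b^*$ from $Y^*=\mathbf W\hat\theta+u\circ\hat\varepsilon$ and the same design.

**Step 3.** For a tuning parameter $r\in(0,1/2)$, form

$$\hat b^*_{\mathrm{modified};\max}=\max_{j\le p_1}\big\{\hat b_j^*+(1-n^{r-1/2})(\hat\beta_{\max}-\hat\beta_j)\big\}.$$

**Step 4.** Estimate the law of $T$ by the conditional law of $T^*$, where

$$T=\sqrt n(\hat b_{\max}-\beta_{\max}),\qquad T^*=\sqrt n(\hat b^*_{\mathrm{modified};\max}-\hat\beta_{\max}).$$

If $q^*_\alpha$ is the conditional $\alpha$-quantile of $T^*$, the level-$\alpha$ lower confidence bound is $\hat b_{\max}-q_\alpha^*/\sqrt n$.

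## 4 Theoretical investigation and a comparison

### 4.1 Validity of the calibrated bootstrap

The following are the assumptions of GWWW, with their numbering. All bounds are uniform in $n$ and in the indices.

**Assumption 1.** $\|\hat\theta-\theta\|_1=o_p\big((L\log p)^{-1/2}\big)$.

**Assumption 2.** The Lasso penalties are of order $\sqrt{\log(p)/n}$.

**Assumption 3.** The $\varepsilon_i$ are independent and centered. Their variances $\sigma_i^2$ are bounded away from zero, and their fourth moments are bounded.

**Assumption 4.** $\|\hat\theta^*-\hat\theta\|_1=o_p\big((L\log p)^{-1/2}\big)$.

**Assumption 5.** The entries of $\mathbf W$ are bounded.

**Assumption 6.** (i) $\|V_j\|_2^2/n$ is bounded away from zero; (ii) $\|V_j\|_4^4=o(\|V_j\|_2^4)$; (iii) $\|V_j\|_\infty$ is bounded and $\log p_1=o(n^{1/7})$.

**Assumption 7.** $n^r\|\hat\beta-\beta\|_\infty=o_p(L^{-1/2})$.

**Assumption 8.** $n^r\Delta_*-\log p_1\to\infty$.

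Assumption 2 covers the nodewise penalties $\lambda_j$, as does its counterpart (A2) in Dezeure et al. (2017). We use it only for those penalties. We do not use Assumption 6(ii).

**Theorem 1** (GWWW). *Under Assumptions 1–8,*

$$\sup_{c\in\mathbb R}\big|\mathbb P(T\le c)-\mathbb P^*(T^*\le c)\big|=o_p(1).$$

The proof is in Supplementary Material Sections A.1 and A.2, below. Section A.3 derives two consequences. The first is the corollary of GWWW on the effect of the selected subgroup.

**Corollary 1.** *Let $\hat s$ maximize either $\hat b_j$ or $\hat\beta_j$ over $j$. Under Assumptions 1–8, Theorem 1 also holds with $T$ replaced by $\sqrt n(\hat b_{\max}-\beta_{\hat s})$.*

**Corollary 2.** *Under Assumptions 1–7 alone, for each $\alpha\in(0,1)$,*

$$\liminf_{n\to\infty}\ \mathbb P\big(\beta_{\max}\ge\hat b_{\max}-q^*_\alpha/\sqrt n\big)\ge\alpha.$$

### 4.2 A comparison with the existing argument

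GWWW give their proof in a supplement that we were unable to consult. Their main text points to the bootstrap theory of Dezeure et al. (2017). We therefore compare with the standard argument behind that theory, in the form provided by Chernozhukov et al. (2013, 2015, 2017a). Both arguments begin by linearizing the debiased Lasso.

| Task | Standard argument | This paper |
|---|---|---|
| Approximate the laws of $T$ and $T^*$ | High-dimensional central limit theorem, applied unconditionally and conditionally | One Taylor expansion, (A.4) |
| Match the two Gaussian laws | Uniform covariance estimation and a Gaussian comparison inequality | Not needed |
| Handle unbounded errors and multipliers | Truncation | Not needed |
| Prove anti-concentration | Density or surface measure of a Gaussian maximum | Disjoint translates, Lemma 2 |

Every result that we use, beyond textbook facts, is proved below.

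## 5 Conclusion

The statistic $T$ behaves like $\max_j(G_j-\sqrt n\Delta_j)$ for a Gaussian vector $G$. Its bootstrap version behaves like $\max_j(G_j-n^r\Delta_j)$ for the same $G$. The first maximum never exceeds the second, which makes the confidence bound valid. Under the separation condition they coincide with probability tending to one, which makes it sharp. We have not treated the separate result of GWWW on repeated data splitting with fixed $p_1$.

## Supplementary Material

### A.1 Three lemmas

Let $a_1,\dots,a_n\in\mathbb R^{p_1}$ and $\sigma\in\mathbb R^n$ be deterministic. Let $g\sim N(0,I_n)$ be independent of all other random variables. Define

$$S(x)=n^{-1/2}\sum_{i=1}^na_ix_i,\qquad G=S(\sigma\circ g),\qquad \Psi_\mu(c)=\mathbb P\Big(\max_j(G_j-\mu_j)\le c\Big).$$

The shift $\mu\in\mathbb R^{p_1}$ is deterministic and may depend on $n$. Throughout this section we assume that, for constants $K,s>0$,

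$$\max_i\|a_i\|_\infty\le K,\qquad \min_j\operatorname{Var}(G_j)\ge s^2.\tag{A.1}$$

For $\kappa>0$ and $x\in\mathbb R^d$, let $F(x)=\kappa^{-1}\log\sum_je^{\kappa x_j}$. Write $\partial_a$ for the derivative in the direction $a$. If $\|a\|_\infty\le K$, then

$$0\le F(x)-\max_jx_j\le\frac{\log d}{\kappa},\qquad |\partial_aF|\le K,\quad|\partial_a^2F|\le\kappa K^2,\quad|\partial_a^3F|\le8\kappa^2K^3.\tag{A.2}$$

Indeed, pick coordinate $j$ of $a$ with probability proportional to $e^{\kappa x_j}$. The three derivatives are the mean of this random variable, $\kappa$ times its variance, and $\kappa^2$ times its third central moment.

**Lemma 1.** *If $x_1,\dots,x_n$ are independent and centered with $\mathbb Ex_i^2\le\tau^2$, then $\mathbb E\|S(x)\|_\infty\le K\tau\sqrt{2L}$.*

*Proof.* Take $d=2p_1$, and apply $F$ to the partial sums of the vectors $n^{-1/2}x_i(a_i,-a_i)$. When a summand is added, the linear Taylor term has mean zero, so $\mathbb EF$ increases by at most $\kappa K^2\tau^2/(2n)$. Since $F(0)\le L/\kappa$, we obtain

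$$\mathbb E\|S(x)\|_\infty\le L/\kappa+\kappa K^2\tau^2/2.$$

Now minimize over $\kappa$. ∎

**Lemma 2.** *For all $\mu$, $c$ and $\delta>0$, we have $\Psi_\mu(c+\delta)-\Psi_\mu(c)\le C\delta\sqrt L$.*

*Proof.* Write $G_j=s_j\nu_j'g$ with $\|\nu_j\|_2=1$ and $s_j\ge s$. Put

$$y_j=(c+\mu_j)/s_j,\qquad N(x)=\max_j(\nu_j'x-y_j),\qquad h=\delta/s,\qquad B=\sqrt{2L}.$$

We may assume that $hB\le1$, since otherwise the claim is trivial. Let $J(x)$ be the smallest index attaining $N(x)$, and let

$$A_j=\{x:0<N(x)\le h,\ J(x)=j\}.$$

The probability to be bounded is at most $\sum_j\mathbb P(g\in A_j)$. On $A_j$ we have $y_j<\nu_j'x\le y_j+h$. Hence the indices with $y_j>B$ contribute at most $p_1he^{-B^2/2}\le h$ in total.

Now let $y_j\le B$, $x\in A_j$ and $0\le t\le1/B$. Since $\nu_l'\nu_j\le1$ for every $l$, moving from $x$ to $x+t\nu_j$ keeps $J$ equal to $j$ and increases $N$ by exactly $t$. Since $\nu_j'x\le B+h$ and $B^2\ge2$, the move multiplies the Gaussian density by

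$$\exp(-t\nu_j'x-t^2/2)\ge e^{-2}.$$

For integers $0\le k\le1/(hB)$, the set $A_j+kh\nu_j$ lies in $\{J=j,\ kh<N\le(k+1)h\}$. These sets are therefore disjoint as $j$ and $k$ vary. There are at least $1/(hB)$ values of $k$, so

$$1\ge\frac{e^{-2}}{hB}\sum_{j:\,y_j\le B}\mathbb P(g\in A_j).$$

Altogether, $\sum_j\mathbb P(g\in A_j)\le h+e^2hB$. ∎

**Lemma 3.** *Suppose that $L^7=o(n)$, and let $\mathcal D$ be a $\sigma$-field. Let $e_1,\dots,e_n$ be independent and $\mathcal D$-measurable, with $\mathbb Ee_i^2=\sigma_i^2$ and $\mathbb Ee_i^4\le C$. Let $w_1,\dots,w_n$ be independent and jointly independent of $\mathcal D$, with $\mathbb Ew_i=0$, $\mathbb Ew_i^2=1$ and $\mathbb E|w_i|^3\le C$. If*

$$R=\max_j\{S_j(e\circ w)-\mu_j\}+o_p(L^{-1/2}),$$

*then $\mathbb E\sup_c|\mathbb P(R\le c\mid\mathcal D)-\Psi_\mu(c)|\to0$.*

*Proof.* Put $U=S(e\circ w)$ and $M(x)=\max_j(x_j-\mu_j)$. Fix $\eta\in(0,1)$, and set $\delta=\eta/\sqrt L$ and $\kappa=L/\delta$. Fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Let $f_c(x)=\psi\big((F(x-\mu)-c)/\delta\big)$. By (A.2),

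$$\mathbf 1\{M\le c-\delta\}\le f_c\le\mathbf 1\{M\le c+\delta\}.\tag{A.3}$$

Since $\kappa\ge1/\delta\ge1$, the chain rule and (A.2) bound $|\partial_{a_i}^2f_c|$ and $|\partial_{a_i}^3f_c|$ by

$$\Lambda=C\kappa^2/\delta=C\eta^{-3}L^{7/2}=o(\sqrt n).$$

We replace the summands of $G$ by those of $U$, one at a time. With

$$Q_i=n^{-1/2}\Big(\sum_{k<i}a_ke_kw_k+\sum_{k>i}a_k\sigma_kg_k\Big),$$

we have

$$f_c(U)-f_c(G)=\sum_{i=1}^n\big\{f_c(Q_i+n^{-1/2}a_ie_iw_i)-f_c(Q_i+n^{-1/2}a_i\sigma_ig_i)\big\}.$$

Expand both terms around $Q_i$ and condition on $\mathcal D$. Given $\mathcal D$, the pair $(w_i,g_i)$ is independent of $Q_i$, so the linear terms vanish. This leaves

$$\mathbb E[f_c(U)\mid\mathcal D]-\mathbb Ef_c(G)=\frac1{2n}\sum_{i=1}^n(e_i^2-\sigma_i^2)\,\xi_i+\rho,\qquad \xi_i=\mathbb E[\partial_{a_i}^2f_c(Q_i)\mid\mathcal D].\tag{A.4}$$

The third-order remainder satisfies $\mathbb E|\rho|\le C\Lambda/\sqrt n$.

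The variable $\xi_i$ is bounded by $\Lambda$ and is a function of $e_1,\dots,e_{i-1}$ only. The summands in (A.4) are therefore orthogonal, and their normalized sum has $L^2$ norm at most $C\Lambda/\sqrt n$. Consequently,

$$\sup_c\mathbb E\big|\mathbb E[f_c(U)\mid\mathcal D]-\mathbb Ef_c(G)\big|\le C\Lambda/\sqrt n\to0.\tag{A.5}$$

Let $E=\{|R-M(U)|>\delta\}$, so that $\mathbb P(E)\to0$. By (A.3),

$$f_{c-2\delta}(U)-\mathbf 1_E\le\mathbf 1\{R\le c\}\le f_{c+2\delta}(U)+\mathbf 1_E.$$

By (A.3) and Lemma 2, both $\mathbb Ef_{c\pm2\delta}(G)$ lie within $C\eta$ of $\Psi_\mu(c)$. Take conditional expectations, apply (A.5), and let $n\to\infty$ and then $\eta\to0$. We obtain

$$\omega_n:=\sup_c\mathbb E\big|\mathbb P(R\le c\mid\mathcal D)-\Psi_\mu(c)\big|\to0.$$

Pólya's argument moves the supremum inside the expectation. By Lemma 2, $\Psi_\mu$ is continuous, so we can choose $c_1,\dots,c_{k-1}$ with $\Psi_\mu(c_l)=l/k$. By monotonicity, the discrepancy at any $c$ is at most $1/k$ plus the sum of the discrepancies at these points. The expected supremum is thus at most $1/k+k\omega_n$, and $k$ is arbitrary. ∎

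### A.2 Proof of Theorem 1

**Step 1: linearization.** The optimality conditions for $\hat\zeta_j$ and Assumption 6(i) give

$$\max_{k\ne j}|V_j'W_k|\le n\lambda_j/2,\qquad V_j'W_j=\|V_j\|_2^2+n\lambda_j\|\hat\zeta_j\|_1/2\ge n/C.$$

Let $a_i$ have coordinates $a_{ij}=nV_{ij}/(V_j'W_j)$, where $V_{ij}$ is the $i$th entry of $V_j$. These are bounded by Assumption 6(iii). By Cauchy–Schwarz and Assumption 5,

$$n^{-1}\sum_ia_{ij}^2=\frac{n\|V_j\|_2^2}{(V_j'W_j)^2}\ge\frac n{\|W_j\|_2^2}\ge\frac1C.$$

Together with Assumption 3, this verifies (A.1). Substituting the model into (1) gives

$$\sqrt n(\hat b_j-\beta_j)=S_j(\varepsilon)-\sqrt n\sum_{k\ne j}\frac{V_j'W_k}{V_j'W_j}(\hat\theta_k-\theta_k).$$

By Assumption 2, the last term is at most $C\sqrt{\log p}\,\|\hat\theta-\theta\|_1$ in absolute value. The same identity holds in the bootstrap model, with $(\theta,\hat\theta,\varepsilon)$ replaced by $(\hat\theta,\hat\theta^*,u\circ\hat\varepsilon)$. Assumptions 1 and 4 make both remainders $o_p(L^{-1/2})$, uniformly in $j$.

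Next, Assumptions 1 and 5 give $\|\hat\varepsilon-\varepsilon\|_\infty\le C\|\hat\theta-\theta\|_1=o_p(1/L)$. Lemma 1, applied conditionally on the data, yields

$$\mathbb E^*\|S(u\circ(\hat\varepsilon-\varepsilon))\|_\infty\le C\sqrt L\,\|\hat\varepsilon-\varepsilon\|_\infty=o_p(L^{-1/2}).$$

By the conditional Markov inequality, we may replace $\hat\varepsilon$ by $\varepsilon$. Thus, in the sup norm,

$$\sqrt n(\hat b-\beta)=S(\varepsilon)+o_p(L^{-1/2}),\qquad \sqrt n(\hat b^*-\hat\beta)=S(\varepsilon\circ u)+o_p(L^{-1/2}).\tag{A.6}$$

**Step 2: Gaussian approximation.** The definitions give the identities

$$T=\max_j\{\sqrt n(\hat b_j-\beta_j)-\sqrt n\Delta_j\},\qquad T^*=\max_j\{\sqrt n(\hat b^*_j-\hat\beta_j)-n^r(\hat\beta_{\max}-\hat\beta_j)\}.$$

Replacing $\hat\beta_{\max}-\hat\beta_j$ by $\Delta_j$ changes $T^*$ by at most $2n^r\|\hat\beta-\beta\|_\infty$. This is $o_p(L^{-1/2})$ by Assumption 7.

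Write $\Delta=(\Delta_1,\dots,\Delta_{p_1})'$. By (A.6) and Assumptions 3 and 6(iii), Lemma 3 applies twice:

- to $T$, with $\mathcal D$ trivial, $e_i=\sigma_i$, $w_i=\varepsilon_i/\sigma_i$ and $\mu=\sqrt n\Delta$;
- to $T^*$, with $\mathcal D$ generated by the data, $e_i=\varepsilon_i$, $w_i=u_i$ and $\mu=n^r\Delta$.

Therefore, under Assumptions 1–7,

$$\sup_c|\mathbb P(T\le c)-\Psi_{\sqrt n\Delta}(c)|\to0,\qquad \sup_c|\mathbb P^*(T^*\le c)-\Psi_{n^r\Delta}(c)|=o_p(1).\tag{A.7}$$

**Step 3: separation.** On the event $2\|G\|_\infty<n^r\Delta_*$, we have $\max_j(G_j-t\Delta_j)=\max_{j\in H}G_j$ for every $t\ge n^r$. By Markov's inequality and Lemma 1,

$$\sup_c|\Psi_{\sqrt n\Delta}(c)-\Psi_{n^r\Delta}(c)|\le\frac{C\sqrt L}{n^r\Delta_*}.$$

Assumption 8 says that $n^r\Delta_*=L+m_n$ with $m_n\to\infty$. Hence, for large $n$,

$$\frac{n^r\Delta_*}{\sqrt L}\ge2\sqrt{m_n}\to\infty.\tag{A.8}$$

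Together with (A.7), this proves the theorem. ∎

### A.3 Proofs of the corollaries

*Proof of Corollary 1.* By (A.6) and Lemma 1, $\|\hat b-\beta\|_\infty=O_p(\sqrt{L/n})$. By Assumption 7, $\|\hat\beta-\beta\|_\infty=o_p(n^{-r})$. Both errors are $o_p(\Delta_*)$ by (A.8). So $\hat s\in H$, and hence $\beta_{\hat s}=\beta_{\max}$, with probability tending to one. ∎

*Proof of Corollary 2.* Fix $\alpha'\in(0,\alpha)$, and choose $q_n$ with $\Psi_{n^r\Delta}(q_n)=\alpha'$. By (A.7), $q^*_\alpha\ge q_n$ with probability tending to one. Since $\sqrt n\Delta_j\ge n^r\Delta_j$ for every $j$, we have $\Psi_{\sqrt n\Delta}\ge\Psi_{n^r\Delta}$. Using (A.7) again,

$$\mathbb P(T\le q^*_\alpha)\ge\Psi_{\sqrt n\Delta}(q_n)-o(1)\ge\alpha'-o(1).$$

Let $\alpha'\uparrow\alpha$. ∎
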